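# The Exact Worst Case of First-Moment Matrix Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

The deviation of a sum of bounded i.i.d. rank-one matrices can be controlled through its first moment alone. In this paper, we determine the worst-case tail probability of this deviation up to a factor that tends to one, whereas previous inequalities lose an unbounded factor. If the mean has effective rank $r$ and $P$ is the corresponding binomial tail, then each extreme eigenvalue has tail at most $(1+CP^c)(1-(1-P)^r)$, and sampling coordinate vectors gives at least $1-(1-P)^r$. The result is dimension-free and covers deviations up to a constant relative error. It yields a Gumbel law for the worst case, and it applies to the covariance of the labeled instance centroid under label noise.

## Introduction

Sums of independent rank-one matrices arise in covariance estimation, randomized linear algebra and learning theory. Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be i.i.d. with $\|\mathbf x_i\|^2\le B$, and write $X_i=\mathbf x_i\mathbf x_i^\top$ and $S=\sum_i(X_i-E[X_i])$. In their study of label noise, Gao et al. (2016, Theorem 1) proved that, with $p=\lambda_{\max}(E[X_1])/B$,

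$$\Pr[\|S\|\ge Bt]\le 2d\exp\Big(-\frac{t^2}{2np+t}\Big).$$

This bound needs only the first moment. It is natural to ask how large the tail can really be given such information.

In this paper, we answer this question for each extreme eigenvalue, given the norm and the trace of $E[X_1]$. Up to a relative error that is a power of the binomial tail, the worst case is the fullest or emptiest of $r$ bins, where $r$ is the effective rank. This identifies the exponent, the polynomial prefactor and the leading constant. It remains sharp when the failure probability is of order one, where a union bound over the bins is not.

The proof uses the trace exponential only to locate the top eigenvector. We show that a large eigenvalue is essentially always caused by one of about $r$ deterministic directions. We then reduce each direction to a monotone scalar event, and compare this event with the binomial tail without losing a constant.

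### Related Work

Rudelson (1999) and Oliveira (2010) studied rank-one sums, and Ahlswede and Winter (2002) and Tropp (2012; 2015) developed the matrix Laplace transform method. Coordinate sampling is the standard example showing that these bounds have the right order. Hsu, Kakade, and Zhang (2012) and Minsker (2017) replaced $d$ by an intrinsic dimension. Martinez-Taboada and Ramdas (2026) reduced the constant in front of it to $e/(e-1)$ for one tail and $2$ for the norm, and asked how to recover the factor that Chernoff's method misses for matrices. Brailovskaya and van Handel (2024) and Tropp (2026) compared independent sums with Gaussian matrices. Their results use the full covariance structure, and do not determine tail probabilities to relative error $o(1)$.

For scalar sums, Talagrand (1995) restored the missing factor and Bentkus (2004) proved binomial comparisons up to a constant. Pinelis (2012) and Fan, Grama, and Liu (2015) obtained asymptotically exact constants.

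Our proof borrows the Golden–Thompson iteration from Ahlswede and Winter, and the function $e^y-y-1$ from Minsker. Tilting a random matrix to create a spike, and analyzing a spike by a Schur complement, are familiar from Guionnet and Husson (2020) and Benaych-Georges and Nadakuditi (2011).

We do not compare with the dimension-free Theorem 2 of Gao et al. (2016), because it fails as stated. If $\mathbf x\in\mathbb R^2$ is a fixed unit vector with probability $p<1/2$ and zero otherwise, it bounds a binomial tail by $2e^{-t^2/(np+t)}$, which contradicts the central limit theorem.

## Preliminaries

Vectors are columns, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathbf x$ and $X$ be generic copies of $\mathbf x_i$ and $X_i$, and let $\Sigma=E[X]$. For $p>0$ and real $r\ge1$, let $\mathcal P(p,r)$ be the class of distributions, in any finite dimension, such that

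$$\|\mathbf x\|^2\le B,\qquad \lambda_{\max}(\Sigma)\le pB,\qquad \operatorname{tr}\Sigma\le rpB.$$

One may always take $r=d$. Let $N_\pi$ denote a binomial variable with parameters $(n,\pi)$. We use four known results.

**(F1)** For symmetric matrices, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}[(e^{A/2}e^{A'/2})^2]\le\operatorname{tr}[e^Ae^{A'}]$ (Golden 1965; Thompson 1965).

**(F2)** Let $\Xi$ be a sum of independent centered variables bounded by $2$ in absolute value, with total variance at most $V$. Then
$$\Pr[\Xi\ge E\Xi+y]\le\exp\big(-\tfrac y4\log(1+2y/V)\big)$$
(Bennett 1962). The same holds for the supremum $\Xi$ of a separable family of such sums over one i.i.d. sample, with $V$ replaced by $V+4E\Xi$ (Bousquet 2002).

**(F3)** For fixed vectors $\mathbf y_i$ and independent uniform signs $\epsilon_i$, $\Pr[\|\sum\epsilon_i\mathbf y_i\|^2>z\sum\|\mathbf y_i\|^2]\le2e^{-z/2}$ (Pinelis 1994).

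**(F4)** Increasing events of a Poisson point process are positively correlated, and so are decreasing events (Last and Penrose 2017, Theorem 20.4).

## Exact Concentration Inequalities

Our main result treats the upper tail ($s=1$) and the lower tail ($s=-1$) together.

**Theorem 1** *For every $K>1$ there are $C,c>0$ with the following property. Let $p\le1/3$, and let $k\ne np$ be an integer with $np/K\le k\le\min(Knp,n/2)$. Write $k=np+st$ with $s=\pm1$ and $t>0$, and set $P=\Pr[s(N_p-np)\ge t]$. For every distribution in $\mathcal P(p,r)$, we have*

$$\Pr[\lambda_{\max}(sS)\ge Bt]\le(1+CP^c)\big(1-(1-P)^r\big).$$

*If $r\le1/p$ is an integer, then some distribution in $\mathcal P(p,r)$ makes the left side at least $1-(1-P)^r$.*

The restriction $r\le 1/p$ is harmless, since $\operatorname{tr}\Sigma\le B$. For comparison, let $\sigma^2=np(1-p)$ and $t=x\sigma$ with $1\ll x\ll\sigma^{1/3}$. The bound of Gao et al. is then at least $2de^{-x^2/2}$, and the worst case of the intrinsic-dimension bounds has order $re^{-x^2/2}$. Theorem 1 gives at most

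$$(1+o(1))\,\frac{r\,e^{-x^2/2}}{x\sqrt{2\pi}}.$$

Throughout the range of the theorem, for integer $r\le1/p$, no bound valid on $\mathcal P(p,r)$ can improve on it by more than the factor $1+CP^c$. We have not optimized $C$ and $c$. Before the proof, we give two consequences.

**Theorem 2** *There are universal $C,c>0$ such that, for $p\le1/3$, $1\le t\le np/2$ and every distribution in $\mathcal P(p,r)$,*

$$\Pr[\|S\|\ge Bt]\le(1+CP_t^c)\,rP_t,$$

*where $P_t=\Pr[N_p\ge\lfloor np+t\rfloor]+\Pr[N_p\le\lceil np-t\rceil]$.*

*Proof:* Apply Theorem 1 with $K=2$ to both integers, and use $1-(1-P)^r\le rP$. ■

**Theorem 3** *Let $r\to\infty$ through integers, with $rp\le1$ and $np/\log^3r\to\infty$. Fix $y\in\mathbb R$ and $s=\pm1$, and set*
$$x_r=\sqrt{2\log r}+\frac{y-\frac12\log(4\pi\log r)}{\sqrt{2\log r}}.$$
*Then $\sup_{\mathcal P(p,r)}\Pr[\lambda_{\max}(sS)\ge B\sigma x_r]\to1-\exp(-e^{-y})$.*

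At this threshold $re^{-x_r^2/2}$ has order $\sqrt{\log r}$, so the Laplace transform bounds above are vacuous.

*Proof:* Round $np+s\sigma x_r$ up and down. Since $x_r^3/\sigma\to0$, Stirling's formula shows that both binomial tails are asymptotic to the normal tail at $x_r$, which is $(1+o(1))e^{-y}/r$. Now apply both parts of Theorem 1. ■

## Analysis of a Single Direction

This section and the next prove Theorem 1. We scale so that $B=1$, and write

$$W=sS,\qquad L=t^2/(np),\qquad\text{so that } L\le Kt\le K^2np.$$

If $L$ is bounded, then $P$ is bounded below. This follows from the central limit theorem when $np$ is large, and from $P\ge\Pr[N_p=k]$ otherwise. The upper bound is then trivial for large $C$.

We will fix small parameters $\kappa,\gamma,\delta_0,\omega,\beta$ in this order, each in terms of $K$ and its predecessors. We assume that $L$ is large in terms of all of them. The constants in $c$, $C$, $O(\cdot)$ and $\asymp$ depend only on $K$ and may change from line to line.

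For $\theta>0$ and $0<\pi<1$, define

$$q(\pi)=\frac{\pi e^{s\theta}}{1-\pi+\pi e^{s\theta}},\qquad \Gamma(\pi)=\max_{y\in\mathbb R}\frac{\Pr[s(N_\pi-y)\ge0]}{E[e^{s\theta(N_\pi-y)}]}.$$

**Lemma 1** *Every maximizer $y$ satisfies $|y-nq(\pi)|\le1/(1-e^{-\theta})$. Moreover, $\log\Gamma$ is $2e^\theta$-Lipschitz as a function of $\log(\pi/(1-\pi))$.*

*Proof:* Replacing $N=N_\pi$ by $n-N$ if necessary, assume $s=1$. A maximizer is an integer $m\in[0,n]$, and $h(j)=\Pr[N\ge j]$ satisfies $h(m+j)\le e^{-j\theta}h(m)$ for all integers $j$. Put $q=q(\pi)$, $\Delta=m-nq$ and $G=E[N\mid N\ge m]-nq$. We have the identities

$$E[(N-n\pi)1_{N\ge m}]=(1-\pi)m\Pr[N=m]=\pi(n-m+1)\Pr[N=m-1],$$
$$q-\pi=(1-\pi)(1-e^{-\theta})q=\pi(e^\theta-1)(1-q).$$

Using maximality first for $j=\pm1$ and then for all $j\ge1$, we get

$$(1-\pi)(1-e^{-\theta})\Delta\le G\le\pi(e^\theta-1)(1-\Delta),\qquad \Delta\le G\le\Delta+\frac1{e^\theta-1}.$$

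These inequalities give $-1/(1-e^{-\theta})\le\Delta\le1$ and $|G|\le2e^\theta$. Finally, $\log\Gamma$ is a maximum of finitely many smooth functions of $\log(\pi/(1-\pi))$, and the derivative of an active one is $G$. ■

From now on, we fix $\theta$ by $e^\theta=P/\Pr[s(N_p-k)\ge1]$. By log-concavity of the binomial law, $k$ is a maximizer in $\Gamma(p)$, and

$$e^\theta\ge\Pr[N_p=k]/\Pr[N_p=k+s]\ge1+t/(np).$$

Writing $q=q(p)$, Lemma 1 therefore gives

$$sn(q-p)=t(1+O(1/L)),\qquad \theta\asymp t/(np)\le K,\qquad \theta t\asymp n\theta^2p\asymp L.\tag{1}$$

Here we used $s\theta=\int_p^q dy/(y(1-y))$, together with $q\asymp p$ and $q\le0.51$.

Set $\ell(m)=\log(1+m(e^{s\theta}-1))-s\theta m$ and $J=\theta t-n\ell(p)$. Then

$$P=\Gamma(p)e^{-J},\qquad e^{-C\sqrt L}\le\Gamma(p)\le1,\qquad J\asymp L.\tag{2}$$

For the lower bound on $\Gamma(p)$, take $y=nq-2s\sqrt{nq}$ and apply Chebyshev's inequality to the tilted variable $N_q$. The last claim follows from $J\le\theta t$ and the Chernoff bound $P\le e^{-cL}$.

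We call an event *negligible* if its probability is at most $Pe^{-c'L}$, and *$r$-negligible* if it is at most $rPe^{-c'L}$. Here $c'>0$ may depend on the small parameters. By Eq. 2, replacing $P$ by $e^{-J}$ gives the same notions.

Concavity of the logarithm and $t\le Knp$ give the following consequence of (F2). For every $\varepsilon>0$ there is $\varepsilon'>0$ such that

$$V\le\varepsilon'np\quad\Longrightarrow\quad\Pr[\Xi\ge E\Xi+\varepsilon t]\le e^{-2J}.\tag{3}$$

For a unit vector $\mathbf v$, define

$$a_{\mathbf v}=\langle\mathbf v,\mathbf x\rangle^2,\qquad \delta(\mathbf v)=1-E[a_{\mathbf v}^2]/p,\qquad \Lambda(\mathbf v)=\log E[e^{\theta\mathbf v^\top W\mathbf v}].$$

With $a=a_{\mathbf v}$, we have $p\delta(\mathbf v)=(p-Ea)+E[a(1-a)]$, and both terms are nonnegative. Thus $\delta(\mathbf v)$ measures how far $a$ is from a Bernoulli$(p)$ variable. We claim that

$$\Lambda(\mathbf v)\le n\ell(p)-c_0\delta(\mathbf v)L\tag{4}$$

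for some $c_0=c_0(K)>0$. Indeed, strong convexity gives $e^{s\theta a}\le1+a(e^{s\theta}-1)-c\theta^2a(1-a)$, so $\Lambda(\mathbf v)/n\le\ell(Ea)-c\theta^2E[a(1-a)]$. The claim follows because $\ell$ is concave and

$$\ell'(p)=\int_p^q\frac{(y-p)(1-p-y)}{p(1-p)y(1-y)}\,dy\ge c\theta^2.$$

Let $f(a)=a+s\kappa\theta a(1-a)$, which is an increasing bijection of $[0,1]$ for small $\kappa$. The correction term will absorb the interaction of $\mathbf v$ with its orthogonal complement. Define the event

$$\mathcal E(\mathbf v,y)=\Big\{s\sum_{i=1}^n\big(f(\langle\mathbf v,\mathbf x_i\rangle^2)-Ea_{\mathbf v}\big)\ge t\big(1-\kappa\delta(\mathbf v)-y\big)\Big\}.$$

**Lemma 2** *If $\kappa$ and then $\delta_0$ are small enough, $\delta(\mathbf v)\le\delta_0$ and $0\le y\le\delta_0$, then*
$$\Pr[\mathcal E(\mathbf v,y)]\le(1-3\delta(\mathbf v))\,Pe^{\theta ty}+e^{-2J}.$$

*Proof:* Write $a=a_{\mathbf v}$, $\delta=\delta(\mathbf v)$, $\xi=1_{a>1/2}$, $\pi=E\xi$ and $\rho=f(a)-\xi$. Then $|\pi-p|\le2p\delta$ and $E|\rho|\le3p\delta$. Let $\rho_i'$ and $\rho_i''$ be independent copies of $\rho$ conditioned on $\xi=1$ and $\xi=0$, respectively, and set

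$$A(m)=m+\sum_{i\le m}\rho_i'+\sum_{m<i\le n}\rho_i''.$$

The increments of $A$ lie in $[0,1]$. For an independent $N_\pi$, the required probability equals $\Pr[s(A(N_\pi)-z)\ge0]$, where $z=nEa+st(1-\kappa\delta-y)$.

Let $q'=q(\pi)$, so that $sn(q'-\pi)=t(1+O(\delta+1/L))$. Let $m$ be an integer nearest to $nq'-s\kappa t$; it lies between $n\pi$ and $nq'$. Since $EA(m)=nEf(a)+(m-n\pi)(1+O(\delta))$, we have

$$s(EA(m)-z)=-\kappa t+O((\delta_0+1/L)t)\le-\kappa t/2.$$

Also $\operatorname{Var}A(m)\le Cnp\delta$. By Eq. 3, $s(A(m)-z)<0$ except with probability $e^{-2J}$. In that case, the bound on the increments shows that $s(A(N_\pi)-z)\ge0$ implies $s(N_\pi+R-z)\ge0$, where $R=A(m)-m$. As $R$ is independent of $N_\pi$, the last event has probability at most $\Gamma(\pi)E[e^{s\theta(N_\pi+R-z)}]$.

Both $u'=Ee^{s\theta\rho_1'}$ and $u''=Ee^{s\theta\rho_1''}$ are $1+O(\theta\delta)$. By concavity,

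$$\log Ee^{s\theta R}=m\log u'+(n-m)\log u''\le n\log\big(q'u'+(1-q')u''\big)+C\kappa\delta L.$$

Furthermore,

$$E[e^{s\theta\xi}]\big(q'u'+(1-q')u''\big)=Ee^{s\theta f(a)}\le(1+C\kappa\theta^2p\delta)Ee^{s\theta a}.$$

Lemma 1 gives $\Gamma(\pi)\le\Gamma(p)e^{C\delta}$. With Eqs. 2 and 4, the probability of the last event is at most

$$P\exp\big(\theta ty+C\delta+C\kappa\delta L-c_0\delta L\big).$$

Choose $\kappa$ so that $C\kappa\le c_0/2$. For large $L$, the lemma follows from $e^{-6\delta}\le1-3\delta$. ■

## Analysis of the Top Eigenvector

Call a unit vector $\mathbf v$ *good* if $\Lambda(\mathbf v)\ge n\ell(p)-c_0\delta_0L$. By Eq. 4, a good vector has $\delta(\mathbf v)\le\delta_0$. The good vectors form at most about $r$ clusters.

**Lemma 3** *There is a finite, possibly empty, family of good vectors $\mathbf e_j$, each a local maximizer of $\Lambda$ on the sphere, such that $\sum_j(1-3\delta(\mathbf e_j))\le r$. Every good $\mathbf v$ has a representative $\mathbf e_j$ with $E[(a_{\mathbf v}-a_{\mathbf e_j})^2]\le Cp\sqrt{\delta_0}$.*

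*Proof:* Let $\mathbf u,\mathbf v$ be good and $\tau=\langle\mathbf u,\mathbf v\rangle$. Decomposing $\mathbf v$ along $\mathbf u$ gives $|a_{\mathbf v}-\tau^2|\le4\sqrt{1-a_{\mathbf u}}$. By the Cauchy–Schwarz inequality,

$$E[a_{\mathbf u}|a_{\mathbf v}-\tau^2|]\le4p\sqrt{\delta_0}.$$

Hence $\tau^2(1-\tau^2)Ea_{\mathbf u}\le E[a_{\mathbf v}(1-a_{\mathbf v})]+4p\sqrt{\delta_0}$, so $\tau^2$ is within $C\sqrt{\delta_0}$ of $0$ or $1$. In the second case, the same display gives $E[a_{\mathbf u}a_{\mathbf v}]\ge p(1-C\sqrt{\delta_0})$, and thus $E[(a_{\mathbf u}-a_{\mathbf v})^2]\le Cp\sqrt{\delta_0}$.

It follows that $\tau^2\ge1/2$ is an equivalence relation on the compact set of good vectors. Its classes are relatively open, so they are compact and finite in number. Let $\mathbf e_j$ maximize $\Lambda$ on the $j$th class. A nearby unit vector either lies in this class or is not good, so $\mathbf e_j$ is a local maximizer.

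The events $\{a_{\mathbf e_j}>2/3\}$ are disjoint, because $a_{\mathbf u}+a_{\mathbf v}\le1+|\tau|$. For $a=a_{\mathbf e_j}$, we have

$$E[\|\mathbf x\|^21_{a>2/3}]\ge Ea-3E[a(1-a)]\ge p(1-3\delta(\mathbf e_j)).$$

Sum over $j$ and use $E\|\mathbf x\|^2\le rp$. ■

Next we show that even an exponentially small overlap with a good vector reduces an eigenvalue to the scalar event of Lemma 2.

**Lemma 4** *Let $\gamma$ and then $\delta_0$ be small enough, and let $\mathbf v$ be good with representative $\mathbf e$. Outside an event that is negligible uniformly in $\mathbf v$, the following holds. If $\mathbf v^\top W\mathbf v\ge(1-\delta_0)t$, and $W$ has a unit eigenvector $\mathbf u$ with eigenvalue $\lambda\ge t$ and $|\langle\mathbf u,\mathbf v\rangle|\ge e^{-\gamma L}$, then $\mathcal E(\mathbf e,e^{-\gamma L})$ occurs.*

*Proof:* Write $a=a_{\mathbf e}$, $a_i=\langle\mathbf e,\mathbf x_i\rangle^2$, $\delta=\delta(\mathbf e)$ and $\Pi=I-\mathbf e\mathbf e^\top$. The blocks of $W$ are

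$$A=\mathbf e^\top W\mathbf e,\qquad \mathbf b=\Pi W\mathbf e,\qquad D=\Pi W\Pi.$$

Let $Q$ be the law of the sample tilted by the density $e^{\theta A-\Lambda(\mathbf e)}$. Under $Q$ the samples are i.i.d., each with density at most $C$ relative to its original law. Since $\mathbf e$ is a critical point of $\Lambda$, we have $E_Q\mathbf b=0$.

*Step 1: powers of $D$.* With $g=|e^{s\theta a}-1|$, we have

$$E_QD=\frac{n}{Ee^{s\theta a}}\,\Pi\big(E[gX]-E[g]\Sigma\big)\Pi.$$

The first term is positive semidefinite with trace at most $Cn\theta E[a(1-a)]\le C\delta_0t$. Since $Eg=p|e^{s\theta}-1|(1+O(\delta_0))$, Eq. 1 bounds the norm of the second term by $\frac p{1-p}t(1+O(\delta_0+1/L))$. As $p\le1/3$, we obtain $\|E_QD\|\le0.6t$.

Write $D-E_QD=\sum_iZ_i$, where $Z_i=s\Pi(X_i-E_QX_i)\Pi$. Then $\|Z_i\|\le1$ and $E_QZ_i^2\preceq CpI$. Say that a random vector has degree at most $m$ if it is a sum of functions of at most $m$ samples each. Let $E_i$ integrate out $\mathbf x_i$ under $Q$, let $\Delta_i=1-E_i$, and let $\|\cdot\|_Q$ be the $L^2(Q)$ norm.

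For $\psi$ of degree at most $m$, the Hoeffding decomposition gives $\sum_i\|\Delta_i\psi\|_Q^2\le m\|\psi\|_Q^2$. Also $E_Q\langle E_i\psi',Z_iE_i\psi\rangle=0$ and $\|Z_iE_i\psi\|_Q\le C\sqrt p\|\psi\|_Q$. Splitting each vector into its $E_i$ and $\Delta_i$ parts, we get for $\psi,\psi'$ of degree at most $m$

$$\Big|E_Q\Big\langle\psi',\sum_iZ_i\psi\Big\rangle\Big|\le(C\sqrt{npm}+m)\|\psi'\|_Q\|\psi\|_Q.$$

Take $j=\lfloor c_1L\rfloor$, with $c_1=c_1(K)$ so small that the coefficient is at most $0.1t$ for $m\le j+1$. Multiplication by $D$ raises the degree by at most one. Therefore $\|D^j\psi\|_Q\le(0.7t)^j\|\psi\|_Q$ whenever $\psi$ has degree at most one.

Apply this to $\psi=\Pi\mathbf v$ and $\psi=\mathbf b/t$, noting that $\|\mathbf b\|_Q^2\le Cnp\le t^2$. By Markov's inequality, except with $Q$-probability $2(7/8)^{2j}+e^{-2\gamma L}$,

$$\|D^j\psi\|\le(0.8t)^j\ \text{ for both choices of }\psi,\qquad \|\mathbf b\|\le te^{\gamma L}.\tag{5}$$

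*Step 2: the size of $\mathbf b$.* We have $\mathbf b=s\sum_i(\mathbf y_i-E_Q\mathbf y_i)$, where $\mathbf y_i=\langle\mathbf e,\mathbf x_i\rangle\Pi\mathbf x_i$ and $\|\mathbf y_i\|^2\le a_i(1-a_i)$. For an independent copy of the sample under $Q$, both $\|\mathbf b'\|^2$ and $\sum\|\mathbf y_i'\|^2$ are at most $Cnp\delta$ with probability at least $1/2$. Applying (F3) to the symmetric vectors $\mathbf y_i-\mathbf y_i'$ yields, for $z\ge1$,

$$Q\Big[\|\mathbf b\|^2>Cz\Big(\sum_ia_i(1-a_i)+np\delta\Big)\Big]\le4e^{-z/2}.$$

Take $z$ to be a small constant times $\kappa L$. Except with $Q$-probability $4e^{-c\kappa L}$,

$$10\|\mathbf b\|^2/t\le\kappa\theta\sum_ia_i(1-a_i)+\kappa\delta t.\tag{6}$$

Choose $\gamma$ so small that, for large $L$, we have $(8/9)^j\le e^{-4\gamma L}$ and Eqs. 5 and 6 hold outside an event $\mathcal B$ with $Q[\mathcal B]\le e^{-\gamma L}$.

*Step 3: the eigenvalue.* Suppose that $\mathcal B$ does not occur. Write $\mathbf u=\alpha\mathbf e+\mathbf w$ with $\mathbf w\perp\mathbf e$. The eigenvalue equation reads

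$$(\lambda I-D)\mathbf w=\alpha\mathbf b,\qquad (\lambda-A)\alpha=\langle\mathbf b,\mathbf w\rangle.$$

Split the spectrum of $D$ at $0.9t$. The lower component of $\mathbf w$ has norm at most $10|\alpha|\|\mathbf b\|/t$. By Eq. 5, the upper component of either $\psi$ has norm at most $(8/9)^j$. Hence

$$|\langle\psi,\mathbf w\rangle|\le10|\alpha|\|\mathbf b\|\|\psi\|/t+e^{-4\gamma L}.$$

For $\psi=\Pi\mathbf v$, this gives $e^{-\gamma L}\le|\alpha|(1+10e^{\gamma L})+e^{-4\gamma L}$, so $|\alpha|\ge e^{-3\gamma L}$. For $\psi=\mathbf b/t$, it then gives

$$t\le\lambda\le A+10\|\mathbf b\|^2/t+te^{-\gamma L}.$$

Together with Eq. 6, this implies $\mathcal E(\mathbf e,e^{-\gamma L})$.

*Step 4: removing the tilt.* Choose $\varepsilon=\varepsilon(K,\gamma)>0$ with $\varepsilon\theta t\le\gamma L/2$. Then

$$\Pr[\mathcal B,\ A\ge(1-\varepsilon)t]\le e^{\Lambda(\mathbf e)-\theta t(1-\varepsilon)}Q[\mathcal B]\le e^{-J-\gamma L/2}.$$

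If $\delta_0\le\varepsilon/2$ is small enough, Lemma 3 and Eq. 3 give $\Pr[\mathbf v^\top W\mathbf v-A\ge\varepsilon t/2]\le e^{-2J}$. This covers the case $A<(1-\varepsilon)t$. ■

It remains to find vectors $\mathbf v$ to which Lemma 4 applies. Define a measure $\nu$ on the unit sphere, and a map $\Psi$ on symmetric matrices, by

$$\int g\,d\nu=\frac1pE\big[\|\mathbf x\|^2g(\mathbf x/\|\mathbf x\|)\big],\qquad \Psi(A)=\int(\mathbf v^\top A\mathbf v)\,\mathbf v\mathbf v^\top d\nu.$$

The mass of $\nu$ is at most $r$, and $\int\mathbf v\mathbf v^\top d\nu=\Sigma/p\preceq I$. Thus $\Psi$ does not increase spectral norms, or traces of positive semidefinite matrices. The Cauchy–Schwarz inequality gives $\Psi(A)^2\preceq\Psi(A^2)$.

Put $\phi(y)=e^y-y-1$. The next lemma says that adding $\beta(W-\Psi(W))$ to $W$ costs only second order in $\beta$.

**Lemma 5** *If $\beta$ is small and $p\le\beta^4$, then*
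$$E\operatorname{tr}\phi\big(\theta W+\beta\theta(W-\Psi(W))\big)\le r\exp\big(n\ell(p)+C\beta^2L\big).$$

*Proof:* Let $W_m$ be the sum of the first $m$ terms of $W$, and set

$$T_m=W_m-\Psi(W_m),\qquad H_m=\theta(W_m+\beta T_m),\qquad z_m=E\operatorname{tr}\phi(H_m).$$

Put $\ell_0=p\phi(s\theta)$, so that $n\ell_0\le n\ell(p)+CpL$.

*Step 1: a crude bound.* Let $A_m$ be $H_m$, $\theta W_m$ or $\theta(\Psi(T_m)-T_m)$. Its summands $Y$ are i.i.d. and centered, with $\|Y\|\le C$, $\|EY^2\|\le C\theta^2p$ and $\operatorname{tr}EY^2\le C\theta^2pr$. In particular, $E\operatorname{tr}A_m^2\le CrL$.

For a centered sum, $E\operatorname{tr}\phi$ and $E\operatorname{tr}\exp$ have the same increments. By (F1) and $e^y\le2\phi(y)+2$, the quantity $r+E\operatorname{tr}\phi(\pm4A_m)$ grows by a factor of at most $1+C\theta^2p$ at each step. It is therefore at most $re^{CL}$. For a large constant $C_1$, this gives

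$$E\operatorname{tr}\chi(A_m)\le r,\qquad\text{where }\chi(y)=e^{3|y|}1_{|y|>C_1L}.\tag{7}$$

*Step 2: one increment.* Fix $m<n$, and write $H=H_m$, $T=T_m$, $F=e^{H/2}$ and $Y=H_{m+1}-H_m$. By (F1) and $EY=0$, we have $z_{m+1}-z_m\le E\Phi(Y)$, where

$$\Phi(Y)=2\operatorname{tr}[F^2\phi(Y/2)]+\operatorname{tr}\big[(F(e^{Y/2}-I))^2\big].$$

Write $Y=s\theta X+U$ and $\Sigma'=\Sigma+\Psi(\Sigma)$. With $\varepsilon=\beta$, we have $\|U\|\le C\varepsilon\theta$, $EU^2\preceq C\varepsilon^2\theta^2\Sigma'$ and $EX^2\preceq\Sigma'$.

Expand $\Phi(Y)$ into words in the letters $s\theta X$ and $U$. In every term, the two factors $F$ can be attached to two distinct adjacent letters. Apply the Cauchy–Schwarz inequality to these two products, and bound the other letters in norm. A term with $j$ letters, at least one of them $U$, then has expected absolute value at most $C^j\varepsilon\theta^2E\operatorname{tr}[F^2\Sigma']$. The coefficients decay factorially, so

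$$E\Phi(Y)\le E\Phi(s\theta X)+C\varepsilon\theta^2E\operatorname{tr}[F^2\Sigma'].$$

Now write $X=a\mathbf v\mathbf v^\top$ with $\|\mathbf v\|=1$, and let $V(\mathbf v)=\|F\mathbf v\|^2-(\mathbf v^\top F\mathbf v)^2$. We have $0\le V(\mathbf v)\le\|F\mathbf v\|^2$ and $\phi(s\theta a)\le a\phi(s\theta)-c\theta^2a(1-a)$. Hence

$$\Phi(s\theta X)=\phi(s\theta a)\|F\mathbf v\|^2-(e^{s\theta a/2}-1)^2V(\mathbf v)\le a\big(\phi(s\theta)\|F\mathbf v\|^2-c\theta^2V(\mathbf v)\big).$$

Define

$$G=e^H1_{[1,\infty)}(H),\qquad g=E\operatorname{tr}G,\qquad \mathcal D=E\int V\,d\nu+E\operatorname{tr}[G(I-\Sigma/p)].$$

Both terms of $\mathcal D$ are nonnegative. Since $F^2\preceq G+eI$ and $|g-z_m|\le2E\operatorname{tr}H^2\le CrL$, we conclude that

$$z_{m+1}\le(1+\ell_0)z_m+\theta^2p\,(C\varepsilon z_m+CrL-c\mathcal D).\tag{8}$$

The same argument applies to $\theta W_m$ in place of $H_m$. There $U=-s\theta\Sigma$, so we may take $\varepsilon=\sqrt p\le\beta^2$. Dropping $\mathcal D$ and iterating gives, for large $L$,

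$$E\operatorname{tr}\phi(\theta W_m)\le r\exp(m\ell_0+C\beta^2L).\tag{9}$$

*Step 3: steps with fast growth.* Suppose that $z_m\ge rL^2$ and $z_{m+1}>(1+\ell_0)z_m$. Then $g\ge z_m/2$, and Eq. 8 gives $\mathcal D\le C\beta g$.

Let $(h_j,\mathbf u_j)$ be orthonormal eigenpairs of $H$. Put $g_j=e^{h_j}1_{h_j\ge1}$ and $b_j=\langle\mathbf u_j,\mathbf v\rangle^2$. Then

$$\operatorname{tr}[G(H-\Psi(H))]=\operatorname{tr}[GH(I-\Sigma/p)]+\int\sum_{j,l}b_jb_l\,g_j(h_j-h_l)\,d\nu.$$

For $h\ge1$ and real $y$, we have

$$e^hy\le C_1Le^h+\chi(h)+\chi(y),$$
$$e^h(h-y)\le e^h+CL(e^{h/2}-e^{y/2})^2+\chi(h)+\chi(y).$$

The second inequality follows by separating the cases $h-y\le1$, $1<h-y\le2C_1L$ and $h-y>2C_1L$. Use the first, with $y=h$, on the trace term and the second on the integral. Since $\sum_{j,l}b_jb_l(e^{h_j/2}-e^{h_l/2})^2=2V(\mathbf v)$, Eq. 7 yields

$$E\operatorname{tr}[G(H-\Psi(H))]\le g+CL\mathcal D+Cr\le C\beta Lg.$$

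For $A=\theta(\Psi(T)-T)$, expanding in the eigenbases of $H$ and $A$ and using the first inequality gives $E\operatorname{tr}[GA]\le C_1Lg+2r$. As $\theta T=H-\Psi(H)+\beta A$, we obtain $\theta E\operatorname{tr}[GT]\le C\beta Lg$.

Now $\theta\mathbf u_j^\top W_m\mathbf u_j=h_j-\beta\theta\mathbf u_j^\top T\mathbf u_j$. Jensen's inequality, with weights $g_j/g$ on the sample and the index $j$, gives

$$ge^{-C\beta^2L}\le E\sum_{j:\,h_j\ge1}\exp(\theta\mathbf u_j^\top W_m\mathbf u_j)\le2E\operatorname{tr}\phi(\theta W_m)+2E\operatorname{tr}H^2.$$

The last step uses $e^y\le2\phi(y)+2$ and the convexity of $\phi$. By Eq. 9, it follows that $z_m\le r\exp(m\ell_0+C\beta^2L)$.

*Step 4: conclusion.* For every $m<n$, we have shown that either $z_m\le r\exp(m\ell_0+C\beta^2L)$ or $z_{m+1}\le e^{\ell_0}z_m$. The first alternative holds at $m=0$. Take the last $m<n$ at which it holds. Eq. 8 gives $z_{m+1}\le C(z_m+rL)$, and the second alternative applies at all later steps. ■

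Fix $\omega\le\delta_0$ so small that $\omega\theta t\le\min(\gamma,c_0\delta_0)L/2$. Call $\mathbf v$ *high* if $\mathbf v^\top W\mathbf v\ge(1-\omega)t$. By Markov's inequality,

$$\Pr[\mathbf v\text{ is high}]\le\begin{cases}e^{-J+\gamma L/2}&\text{for every }\mathbf v,\\ e^{-J-c_0\delta_0L/2}&\text{if }\mathbf v\text{ is not good.}\end{cases}\tag{10}$$

**Lemma 6** *There is a deterministic measure $\bar\nu$ on the sphere, of mass at most $C'r$ with $C'$ depending on the small parameters, such that the following holds outside an $r$-negligible event. If $\lambda=\lambda_{\max}(W)\ge t$ has unit eigenvector $\mathbf u$, then*
$$\bar\nu\{\mathbf v:\ \mathbf v\text{ is good and high},\ |\langle\mathbf u,\mathbf v\rangle|\ge e^{-\gamma L}\}\ge1/4.$$

*Proof:* First let $p\le\beta^4$, and take $\bar\nu=\nu$. By Lemma 5, Eq. 10 and Markov's inequality, outside an $r$-negligible event,

$$\lambda_{\max}\big(W+\beta(W-\Psi(W))\big)\le t(1+C\beta^2),$$
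$$\nu\{\text{high}\}\le e^{\gamma L},\qquad \nu\{\text{high and not good}\}\le1/8.$$

Let $\mu=\int_{\text{high}}\langle\mathbf u,\mathbf v\rangle^2d\nu$. Test the first inequality on $\mathbf u$, and use $\mathbf v^\top W\mathbf v\le\lambda$ and $\int\langle\mathbf u,\mathbf v\rangle^2d\nu\le1$. This gives

$$\lambda-C\beta t\le\mathbf u^\top\Psi(W)\mathbf u\le\lambda\mu+(1-\omega)t(1-\mu)\le\lambda-\omega t(1-\mu).$$

We fix $\beta$ so small that this forces $\mu\ge1/2$. Vectors that are not good contribute at most $1/8$ to $\mu$. Vectors with $|\langle\mathbf u,\mathbf v\rangle|<e^{-\gamma L}$ contribute at most $e^{-\gamma L}\le1/8$. The claim follows.

Now let $p>\beta^4$, and let $\zeta>0$ be small in terms of $\beta$ and $\omega$. As $\operatorname{tr}\Sigma\le1$, at most $8/\zeta^2$ eigenvalues of $\Sigma$ exceed $\zeta^2/8$. Hence the sphere has a $\zeta$-net for the seminorm $\|\Sigma^{1/2}\cdot\|$ whose size is bounded in terms of $\zeta$. Let $\bar\nu$ be its counting measure, and set

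$$\Xi=\sup\{\mathbf u^\top W\mathbf u-\mathbf v^\top W\mathbf v:\ \|\mathbf u\|=\|\mathbf v\|=1,\ \|\Sigma^{1/2}(\mathbf u-\mathbf v)\|\le\zeta\}.$$

Each of these sums has variance at most $4\zeta^2n$. Also $E\Xi\le2E\|W\|_F\le2\sqrt n\le\omega t/2$, because $t\ge\beta^2\sqrt{nL}$. Since $n\ge L/K^2$, Eq. 3 applies with $V=4\zeta^2n+8\sqrt n$, and it shows that $\{\Xi>\omega t\}$ is negligible. By Eq. 10, so is the event that some net point is high but not good.

Outside these events, a net point $\mathbf v$ within $\zeta$ of $\mathbf u$ is high and good. From $(pI-\Sigma)^2\preceq p(pI-\Sigma)$ we get $\|p\mathbf v-\Sigma\mathbf v\|\le p\sqrt{\delta_0}$. Thus $|\langle\mathbf u-\mathbf v,\mathbf v\rangle|\le\zeta/\sqrt p+2\sqrt{\delta_0}\le1/2$, and $\langle\mathbf u,\mathbf v\rangle\ge1/2$. ■

### Proof of Theorem 1

All parameters are now fixed in terms of $K$, and constants may depend on them. Write $\mathcal E_j=\mathcal E(\mathbf e_j,e^{-\gamma L})$ and $w_j=1-3\delta(\mathbf e_j)\in[1/2,1]$, so that $\sum_jw_j\le r$.

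Consider the good $\mathbf v$ for which the exceptional event of Lemma 4 occurs. By Fubini's theorem and Markov's inequality, their $\bar\nu$-measure is less than $1/4$ outside an $r$-negligible event. Lemma 6 then gives

$$\Pr[\lambda_{\max}(W)\ge t]\le\Pr\Big[\bigcup_j\mathcal E_j\Big]+rPe^{-cL}.\tag{11}$$

We claim that

$$\Pr\Big[\bigcup_j\mathcal E_j\Big]\le(1+Ce^{-cL})\big(1-(1-P)^r\big).\tag{12}$$

We may assume $r\le1/p$, since $\operatorname{tr}\Sigma\le1$. If $r\le P^{-1/2}$, then $1-(1-P)^r\ge rP(1-\sqrt P/2)$, so Eq. 12 follows from Lemma 2 and the union bound.

Otherwise $p\le\sqrt P\le e^{-cL}$, and we pass to a Poisson sample size. Let $h=\lceil L\sqrt n\rceil$, so that $h/n\le C\sqrt{Lp}$ is small. Extend the sample to an infinite i.i.d. sequence, and let $n'$ be an independent Poisson variable with mean $n+sh$. It lies between $n$ and $n_1=n+2sh$ except with probability $2e^{-cL^2}$.

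Write $F_j(m)=\sum_{i\le m}f(\langle\mathbf e_j,\mathbf x_i\rangle^2)$ and $\mathcal E_j(m)=\{s(F_j(m)-z_j)\ge0\}$, where

$$z_j=nEa_{\mathbf e_j}+st\big(1-\kappa\delta(\mathbf e_j)-e^{-\gamma L}\big).$$

Thus $\mathcal E_j(n)=\mathcal E_j$. When $n'$ lies between $n$ and $n_1$, the event $\mathcal E_j(n)$ implies $\mathcal E_j(n')$, which implies $\mathcal E_j(n_1)$.

Given $\mathcal E_j(n_1)$, the shortfall $(s(z_j-F_j(n)))_+$ has mean at most $Chp\le Ct\sqrt{Lp}$:

- If $s=-1$, it is at most the sum of $2h$ further terms, which are independent of $\mathcal E_j(n_1)$ and have mean at most $p$ each.
- If $s=1$, it is at most $z_j(1-F_j(n)/F_j(n_1))$. By exchangeability, this has conditional mean $2hz_j/n_1$, and $0<z_j\le Knp$.

Markov's inequality therefore gives

$$(1-C\sqrt L\,p^{1/4})\Pr[\mathcal E_j(n_1)]\le\Pr[\mathcal E(\mathbf e_j,e^{-\gamma L}+p^{1/4})].$$

By Lemma 2, $\Pr[\mathcal E_j(n')]\le w_jP'$, where $P'=(1+Ce^{-cL})P$.

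The points $\mathbf x_1,\dots,\mathbf x_{n'}$ form a Poisson process. The events $\mathcal E_j(n')$ are all increasing if $s=1$, and all decreasing if $s=-1$. By (F4) and concavity,

$$\Pr\Big[\bigcup_j\mathcal E_j(n')\Big]\le1-\prod_j(1-w_jP')\le1-(1-P')^r\le\frac{P'}P\big(1-(1-P)^r\big).$$

This proves Eq. 12.

Let $c$ be the constant in Eq. 11. If $rP\le e^{cL/2}$, the last term of Eq. 11 is at most $Ce^{-cL/2}(1-(1-P)^r)$. If $rP>e^{cL/2}$, then $(1-P)^r\le\exp(-e^{cL/2})$, and it suffices that a probability is at most $1$. Since $P\ge e^{-CL}$ by Eq. 2, the upper bound of the theorem follows in both cases.

For the lower bound, let $\mathbf x$ equal each of $r$ coordinate vectors with probability $p$, and zero otherwise. Then $W$ is diagonal, and its entries are $s$ times centered multinomial counts. These counts are negatively associated (Joag-Dev and Proschan 1983). So the probability that all entries are below $t$ is at most the product $(1-P)^r$ of the individual probabilities. ■

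## Analysis of Label Noise

Let $(\mathbf x_i,y_i)$ be i.i.d. with $y_i=\pm1$, and let $\tilde y_i$ be $y_i$ flipped independently with probability $\eta<1/2$. The LICS algorithm of Gao et al. (2016) uses the labeled instance centroid $\hat\mu=\frac1n\sum_i\tilde y_i\mathbf x_i$. With $\mu=E\hat\mu$, its covariance and empirical covariance are

$$M=\frac{\Sigma-\mu\mu^\top}n,\qquad \hat M=\frac1{n^2}\sum_iX_i-\frac{\hat\mu\hat\mu^\top}n.$$

**Theorem 4** *Under the assumptions of Theorem 2, for every $\varepsilon>0$, with probability at least $1-(1+CP_t^c)rP_t-\varepsilon$,*

$$\|\hat M-M\|\le\frac B{n^2}\Big(t+2(1-2\eta)p\sqrt{nr/\varepsilon}+\frac{rp}\varepsilon\Big).$$

We may take $rp\le1$. At fixed confidence and with $np\gg\log r\to\infty$, the right side is then $(1+o(1))B\sqrt{2np\log r}/n^2$, whatever the noise rate and the dimension.

*Proof:* We have $n^2\|\hat M-M\|\le\|S\|+2n\|\mu\|\|\hat\mu-\mu\|+n\|\hat\mu-\mu\|^2$. Since $\mu=(1-2\eta)E[y\mathbf x]$, the Cauchy–Schwarz inequality gives $\|\mu\|\le(1-2\eta)\sqrt{pB}$. Also $E\|\hat\mu-\mu\|^2\le rpB/n$. Apply Markov's inequality and Theorem 2. ■

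## Conclusion

Given the norm and trace of the first moment, we have shown that coordinate sampling maximizes each tail of a bounded i.i.d. rank-one sum up to the factor $1+CP^c$. The result requires $p\le1/3$ and an integer threshold at most $n/2$ and within a fixed factor of $np$. We have not shown that the factor can be removed, and the constants from our proof are too large for numerical use. Thresholds far from $np$, summands of higher rank and non-identical distributions are left for future work.
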